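# How Well Can Interpolation Be Faked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Polyak methods are extended beyond interpolation by supplying, for each sample, an estimate of its loss at the optimum. The hope is that such estimates make a problem as easy as one that interpolates. We determine what they are worth for convex Lipschitz losses. With estimates of root mean square error $\delta$, $T$ samples give excess risk $\tilde O(s_k+\sqrt k/T+\delta\sqrt{k/T})$ for any chosen $k$, where $s_k$ measures the sharpness of the minimum under Gaussian perturbations. Neither smoothness nor a bound on the dimension is required. We prove a matching lower bound, which for $\delta=0$ holds even under true interpolation. In particular, when the Hessian of the risk has bounded trace, exact estimates improve the minimax rate from $T^{-1/2}$ to $T^{-2/3}$, up to logarithms. The Polyak step with exact targets provably misses this gain. A clipped step that aims below the targets attains it at the cost of SGD, and competes at the same rate with any teacher whose losses are supplied.

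## 1 Introduction

A learning problem interpolates when one parameter vector minimises every sample loss. ALI-G (Berrada et al., 2020) and SPS (Loizou et al., 2021) use this property to compute a Polyak step size. The paper *Faking Interpolation Until You Make It* (Anonymous) observes that any problem interpolates once each loss is truncated at its value at the optimum. Its algorithm, ALI-G+, therefore takes Polyak steps towards approximate optimal values (AOVs), and the authors suggest obtaining these from a teacher in future work.

This raises three questions. Do AOVs bring the benefits of interpolation? How accurate must they be? Is the Polyak step the right way to use them? We answer all three for convex Lipschitz losses.

Our main result, Theorem 1, bounds the excess risk of every such problem by the flatness of its minimum and the error of its AOVs. Theorem 2 shows that the bound is tight up to a factor $\sqrt{\log T}$. Together they show that, on classes defined by flatness, faked and true interpolation have the same minimax rate up to logarithms. Proposition 1 shows that the Polyak step remains at the rate of SGD. Theorem 3 repairs it when the Hessian has bounded trace.

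## 2 Related Works

**Polyak Steps with Optimal Losses.** Garrigos et al. (2023) and Gower et al. (2025) analyse the Polyak step with exact optimal losses. For general convex problems without interpolation their rates are $T^{-1/2}$, including for smooth losses. The FUVAL method of Garrigos et al. has a margin in the numerator of its step, as does our step in Section 6. Their analysis shows no advantage over SGD.

**Fast Rates under Interpolation.** Smooth interpolating losses allow the rate $1/T$ (Srebro et al., 2010). For Lipschitz losses in dimension $d$, the optimal small-loss bound of Sakaue (2026) gives $\sqrt d/T$. Applied to truncated losses, it gives the same rate with exact AOVs. The first row of Table 1 is therefore known, without logarithmic factors. It offers no gain when $d\ge T$.

**Learning with a Reference Model.** Mindermann et al. (2022) select samples by their excess loss over a reference model. Wei et al. (2025) prove bounds of the form $\delta\sqrt{v/T}+v/T$ for bounded loss classes of VC dimension $v$. Our bound replaces $v$ by a property of the individual problem, and its second term grows only as a square root.

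**Techniques.** Gaussian small-ball probabilities are a standard measure of complexity in Bayesian nonparametrics (van der Vaart & van Zanten, 2008), and randomly centred balls were studied by Dereich & Lifshits (2005). The stability of regularised Gibbs measures comes from private optimisation (Gopi et al., 2022). Our convexification follows the concave-convex procedure (Yuille & Rangarajan, 2003). Lemma 5 is inspired by the self-balancing walk of Alweiss et al. (2021).

## 3 Preliminaries

**Loss Function.** Each sample $z$ defines a convex, $G$-Lipschitz loss $\ell_z:\mathbb R^d\to\mathbb R$ with a measurable subgradient $g_z$. The risk $f=\mathbb E\ell_z$ has a minimiser $w_\star$, with value $f_\star$, within distance $D$ of a given point $w_0$.

**Learning Task.** The learner sees $T$ independent samples. Each comes with an AOV $\tilde\ell_z$ such that
$$\delta_z\triangleq\ell_z(w_\star)-\tilde\ell_z,\qquad \mathbb E\delta_z^2\le\delta^2 .$$
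The errors may be biased and may depend on the sample. Under true interpolation $\ell_z(w_\star)=\min\ell_z$, so exact AOVs are available.

**Sharpness.** Let $\zeta$ be a standard Gaussian vector. For $k\ge1$, let $s_k$ be the least $s$ such that
$$\mathbb P\Big(f\big(w_\star+\tfrac{D}{\sqrt k}\zeta\big)+f\big(w_\star-\tfrac{D}{\sqrt k}\zeta\big)-2f_\star\le s\Big)\ge e^{-k}.$$
Informally, $s_k$ is small when the minimum is flat outside about $k$ directions. The learner does not know these directions.

Throughout, $C$ denotes absolute constants, and $C_0$ is a fixed, sufficiently large one.

## 4 Training with Approximate Optimal Values

**Motivation.** Truncation does not preserve flatness. The mean of $(\ell_z-\ell_z(w_\star))_+$ grows linearly in every direction in which the gradients at $w_\star$ are noisy, however flat $f$ is. We therefore keep the original losses and let the estimator absorb their gradient noise. The AOVs serve only to keep the absorbed noise, in every direction, on the scale of a small Gaussian perturbation.

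**Updating the Parameters.** Let $\kappa=1/24$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(y)=\max\{\min\{y,\kappa\},-\kappa\}$. For a pilot point $\hat w$, write
$$\mathrm{Br}_z(w,\hat w)=\ell_z(w)-\ell_z(\hat w)-\langle g_z(\hat w),w-\hat w\rangle\ge0 .$$

> **Algorithm 1** One stage
>
> 1. **Input:** pilot $\hat w$, batch size $N\ge2$, and $k,G,D,\delta$.
> 2. Set $\rho=D/(20\sqrt k)$ and $\tau=C_0G\rho\sqrt{\log N}+\delta\sqrt{N/k}$.
> 3. Draw fresh samples $z_1,\dots,z_N$ and $z_1',\dots,z_N'$.
> 4. Return a draw from the density $q\propto e^{-U}$, where
> $$U(w)=\frac{\|w-w_0\|^2}{2\rho^2}+\sum_i\frac{\ell_{z_i}(w)}\tau+\sum_i\Big[\phi\Big(\frac{\ell_{z_i'}(w)-\tilde\ell_{z_i'}}\tau\Big)+\frac\kappa\tau\mathrm{Br}_{z_i'}(w,\hat w)\Big].$$

The first batch lowers the risk, and the second ties the losses to their AOVs from both sides. Their independence keeps the absorbed noise centred. The two-sided penalty alone is not convex. Each bracket is convex, because $y\mapsto\phi(y)+\kappa y$ is convex and nondecreasing. Hence $q$ is log-concave.

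**Updating the Pilot.** The convexifying term causes an error proportional to that of the pilot. Repeating the stage removes it.

> **Algorithm 2** The estimator
>
> 1. Set $\hat w_0=w_0$ and $N_j=\lceil(3/2)^j\rceil$. Let $J$ be the largest integer with $2\sum_{j=1}^JN_j\le T$.
> 2. For $j=1,\dots,J$, obtain $\hat w_j$ from Algorithm 1 with pilot $\hat w_{j-1}$ and batch size $N_j$.
> 3. Return $\hat w_J$.

**Theorem 1 (Convex and Lipschitz).** *For every $k\ge1$ and $T\ge4$, Algorithm 2 satisfies*
$$\mathbb Ef(\hat w_J)-f_\star\le C\Big(s_k+\frac{GD\sqrt{k\log T}}{T}+\delta\sqrt{\frac kT}\Big).$$

The proof is in Appendix A.

## 5 Optimality

### 5.1 Minimax Rates

For integers $1\le k\le T$, define
$$r_k=\min\Big\{\frac{GD}{\sqrt T},\ \frac{GD\sqrt k}T+\delta\sqrt{\frac kT}\Big\}.$$

**Theorem 2 (Lower Bound).** *Let $0<\epsilon\le r_k/8$. There is a finite family of problems on $\mathbb R^k$, with $(\epsilon/D^2)$-smooth risks, such that every estimator has expected excess risk at least $\epsilon/8$ on one of them. The estimator may inspect the sampled functions in full. The family can be chosen so that every loss is $(\epsilon/D^2)$-smooth. If $\delta=0$, it can instead be chosen to interpolate.*

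**Corollary 1 (Faked and True Interpolation).** *On the class of problems with $s_k\le r_k$, the minimax excess risk lies between $r_k/64$ and $Cr_k\sqrt{\log T}$. For $\delta=0$, the same bounds hold on the interpolating members of this class.*

On this class, errors up to $\delta\approx GD/\sqrt T$ cost only a constant factor. The gain over SGD disappears at $\delta\approx GD/\sqrt k$. Table 1 lists further consequences, and Appendix B contains the proofs for this section.

| Class | Order of $k$ | Rate with exact AOVs, and under true interpolation |
|---|---|---|
| Dimension $d\le T$ | $d$ | $\sqrt d/T$ |
| $\operatorname{tr}H\le1$, any dimension | $T^{2/3}$ | $T^{-2/3}$ |
| $\lambda_j(H)\le j^{-a}$ with $a>1$, any dimension | $T^{2/(2a+1)}$ | $T^{-2a/(2a+1)}$ |

Table 1: *Minimax rates up to logarithms, for $G=D=1$. Here $H\succeq0$ is an unknown matrix with $f(w_\star+h)-f_\star\le\frac12h^\top Hh$. With neither AOVs nor interpolation, the rate in every row is $T^{-1/2}$.*

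One benefit of interpolation cannot be faked. Smoothness of the individual losses gives the rate $1/T$ under interpolation, in any dimension. Theorem 2 with $k=T$ shows that smoothness and exact AOVs alone give only $T^{-1/2}$.

### 5.2 The Polyak Step

The next result covers the single-sample ALI-G+ step with exact AOVs and any maximal step size, without momentum or weight decay.

**Proposition 1 (Exact Targets).** *For every $T$ there is a problem on $\mathbb R^2$ with $G/(4D\sqrt T)$-smooth losses and the following property. Suppose $w_{t+1}=w_t-\gamma_tg_{z_t}(w_t)$, where*
$$0\le\gamma_t\le\frac{(\ell_{z_t}(w_t)-\ell_{z_t}(w_\star))_+}{\|g_{z_t}(w_t)\|^2}.$$
*Then every convex combination of $w_0,\dots,w_T$ has excess risk at least $GD/(64\sqrt T)$.*

## 6 An Optimistic Step Size

Assume now that $\nabla f$ is Lipschitz and $\operatorname{tr}\nabla^2f\le\Lambda$ almost everywhere. Linear classification with the cross-entropy loss and unit-norm features has $\Lambda\le1$, for any dimension and any number of classes.

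We lower each target by a margin $\eta M$, replace the squared gradient norm by a constant $M$, and clip:
$$w_{t+1}=w_t-\gamma_tg_{z_t}(w_t),\qquad\gamma_t=\max\Big\{\min\Big\{\frac{\ell_{z_t}(w_t)-(\tilde\ell_{z_t}-\eta M)}M,\frac{5\eta}4\Big\},\frac{3\eta}4\Big\}.$$
Let $\bar w$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $(1+1/T)^{-t}$.

**Theorem 3 (Bounded Trace, Any Teacher).** *Let $T\ge C_0$, $M\ge C_0G^2\log T$ and $\eta>0$. For arbitrary AOVs and every $u\in\mathbb R^d$,*
$$\mathbb Ef(\bar w)\le f(u)+\frac{2\|u-w_0\|^2}{\eta T}+\frac{\mathbb E(\ell_z(u)-\tilde\ell_z)^2}{\eta M}+C\Big(\Lambda\eta^2M+\frac{\eta G^2}T\Big).$$

The proof is in Appendix C. Suppose the AOVs are within root mean square error $\delta$ of the losses of a teacher $u$ with $\|u-w_0\|\le D$. Taking $M=C_0G^2\log T+T\delta^2/D^2$ and $\eta=\min\{(D^2/(\Lambda MT))^{1/3},D/G\}$ gives
$$\mathbb Ef(\bar w)-f(u)\le C(\Lambda D^2)^{1/3}\Big(\frac{G^2D^2\log T}{T^2}+\frac{\delta^2}T\Big)^{1/3}+\frac{CGD}T .$$
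The teacher need not be optimal. Given its exact losses, one scalar per sample, the student matches it to within $\epsilon$ after $\tilde O(\epsilon^{-3/2})$ steps.

## 7 Discussion

Accurate AOVs recover the gain that interpolation draws from a flat minimum, but not the gain it draws from smooth individual losses. Our results concern convex problems and independent samples. The algorithms require tuning, and we have not optimised constants or run experiments.

We also do not analyse the AOV update of ALI-G+. By Theorem 2, no rule can obtain these gains by computing AOVs from a single pass alone. The estimates must come from a teacher or from revisiting a finite training set. Two questions remain: whether the logarithmic gap can be closed, and whether Theorem 1 can be attained at the cost of SGD.

## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

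T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

Anonymous. Faking interpolation until you make it. Manuscript under double-blind review.

L. Berrada, A. Zisserman, and M. P. Kumar. Training neural networks for and by interpolation. *ICML*, 2020.

S. Dereich and M. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 2005.

G. Garrigos, R. M. Gower, and F. Schaipp. Function value learning: Adaptive learning rates based on the Polyak stepsize and function splitting in ERM. arXiv:2307.14528, 2023.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

R. M. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

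M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.

S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 2008.

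X. Wei et al. Model steering: Learning with a reference model improves generalization bounds and scaling laws. *ICML*, 2025.

A. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.

## A Proof of Theorem 1

### A.1 Standard Tools

Let $\mathcal N$ be the standard Gaussian measure. Call $p$ *strongly log-concave* if $dp/d\mathcal N$ is log-concave. We use the following facts.

- **(F1)** For such $p$ and $L$-Lipschitz $\chi$, we have $\mathbb E_pe^{\chi-\mathbb E_p\chi}\le e^{L^2/2}$ and $\operatorname{Var}_p\chi\le L^2$. Also $\mathrm{KL}(p'\|p)\le\frac12\mathbb E_{p'}\|\nabla\log(dp'/dp)\|^2$ (Ledoux, 2001).
- **(F2)** $W_2^2(p',\mathcal N)\le2\,\mathrm{KL}(p'\|\mathcal N)$ (Talagrand, 1996). In particular, $\mathbb E\operatorname{dist}^2(\zeta,K)\le-2\log\mathcal N(K)$.
- **(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F4)** If $K$ is symmetric and convex and $A\succeq I$, then $\mathbb P(A^{-1/2}\zeta\in K)\ge\mathcal N(K)$ (Anderson, 1955).
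- **(F5)** For independent fair signs $\varepsilon_j$ and predictable symmetric $m\times m$ matrices $Y_j$, we have $\mathbb E\operatorname{tr}\exp(\sum\varepsilon_jY_j-\frac12\sum Y_j^2)\le m$. This is the trace supermartingale of Tropp (2011), with $\log\cosh Y\preceq Y^2/2$.

**Lemma 1 (Ghost Sample).** *Let $a_j,a_j'$, $j\le N$, have norm at most $\sigma$ and lie in a fixed subspace of dimension at most $2N$. Suppose each pair is ordered by a fresh fair coin, and the unordered pair is determined by the earlier coins. Put $X=\sum a_ja_j^\top$ and $X'=\sum a_j'a_j'^\top$. Then $X'\preceq3X+tI$ except with probability at most $2Ne^{-t/(4\sigma^2)}$.*

*Proof.* Apply (F5) with $\varepsilon_jY_j=(a_j'a_j'^\top-a_ja_j^\top)/(2\sigma^2)$. Since $\sum Y_j^2\preceq(X+X')/(2\sigma^2)$, the exponent dominates $(X'-3X)/(4\sigma^2)$. Markov's inequality gives the claim. □

### A.2 Analysis of One Stage

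Condition on the pilot. Translate so that $w_\star=0$, and measure lengths in units of $\rho$ and losses in units of $\tau$. We keep the same symbols for the rescaled quantities. The losses are now $\sigma$-Lipschitz with $\sigma\le1/(C_0\sqrt{\log N})$, and $\|w_0\|^2\le400k$.

Since $0\in\partial f(0)=\mathbb E\,\partial\ell_z(0)$, there are $x_z\in\partial\ell_z(0)$ with $\mathbb Ex_z=0$. Define
$$B_z(h)=\ell_z(h)-\ell_z(0)-\langle x_z,h\rangle,\qquad S_z(h)=\langle g_z(h)-x_z,h\rangle,$$
with means $B=f-f_\star$ and $S$. Each $B_z$ is convex and $2\sigma$-Lipschitz, and
$$0\le B_z(h)\le S_z(h)\le B_z(2h).$$
The set $K=\{h:B(h)+B(-h)\le s_k\}$ is symmetric and convex, and $\mathcal N(K/20)\ge e^{-k}$.

A subscript $i$ refers to $z_i$, or to $z_i'$ when the symbol is primed. For real $t$, let
$$U^t(h)=\tfrac12\|h-tw_0\|^2+\sum_i\langle x_i,h\rangle+\sum_i\phi(\langle x_i',h\rangle+t\delta_i').$$
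The measure $\nu\propto e^{-U^1}$ is what Algorithm 1 would sample from if every loss were linearised at the optimum.

**Lemma 2 (Mass of the Flat Set).** *We have $\mathbb E[-\log\nu(K/2)]\le C(k+N\delta^2)$.*

*Proof.* Put $A=I+\sum x_i'x_i'^\top$, $\|h\|_A^2=h^\top Ah$ and $v=-A^{-1}\sum x_i$. Define
$$Q(h)=\tfrac12\|h\|_A^2+\sum_i\langle x_i,h\rangle,\qquad\Gamma(h)=\tfrac12\sum_i(|\langle x_i',h\rangle|-\kappa)_+^2 .$$
Then $U^0=Q-\Gamma$, and $\nu_Q\propto e^{-Q}$ is Gaussian with mean $v$ and covariance $A^{-1}$.

*Step 1: the noise.* We claim that
$$\mathbb E\operatorname{dist}_A^2(v,K/4)\le50k+1,\qquad\mathbb E\,\Gamma(v+A^{-1/2}\zeta)\le1/N.\tag{1}$$
Given the primed samples, both are expectations of convex functions of $v$, and $v$ is a sum of independent centred vectors. By symmetrisation and Jensen's inequality, they can only increase if $v$ is replaced by
$$\tilde v=\sqrt{2\pi}\,A^{-1}\sum_i\zeta_ix_i,$$
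where the $\zeta_i$ are independent standard normal scalars.

Given all samples, $\tilde v$ is a centred Gaussian with $\mathbb E\|\tilde v\|_A^2\le N$. Apply Lemma 1 with $t=1$, conditionally on the unordered pairs $\{x_i,x_i'\}$. It gives $\sum x_ix_i^\top\preceq3A$ outside an event of probability at most $N^{-4}$. That event contributes at most $1$ to the first expectation and at most $1/(2N)$ to the second.

Outside that event, $\tilde v$ and $\tilde v+A^{-1/2}\zeta$ have covariance at most $25A^{-1}$. By convexity we may replace each by $5A^{-1/2}\zeta$. By (F2) and (F4),
$$\mathbb E\operatorname{dist}_A^2(5A^{-1/2}\zeta,K/4)=25\,\mathbb E\operatorname{dist}^2(\zeta,A^{1/2}K/20)\le50k .$$
The Gaussian tail bound gives $\mathbb E\Gamma(5A^{-1/2}\zeta)\le13N\sigma^2e^{-\kappa^2/(50\sigma^2)}\le1/(2N)$. This proves (1).

*Step 2: the numerator.* Let $b=\sum\delta_i'x_i'-w_0$ and $c=\frac12(\|w_0\|^2+\sum\delta_i'^2)$. Since $\phi(y)\le y^2/2$,
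$$U^t\le Q+t\langle b,\cdot\rangle+t^2c .\tag{2}$$
Also $\langle b,h\rangle\le c+\frac12\|h\|_A^2$ for all $h$. Independence of the two batches gives $\mathbb E\langle b,v\rangle=0$.

Let $L_Q=\log\int e^{-Q}$, and let $h_0$ be the point of $K/4$ nearest to $v$ in $\|\cdot\|_A$. Integrate over $h=h_0+y$ with $y\in K/4$. By symmetry, the terms linear in $y$ can only increase the integral. Hence (2) and (F4) give
$$\begin{aligned}\log\int_{K/2}e^{-U^1}&\ge L_Q-k-\tfrac12\|h_0-v\|_A^2-\langle b,h_0\rangle-c\\&\ge L_Q-k-\|h_0-v\|_A^2-\langle b,v\rangle-2c .\end{aligned}$$

*Step 3: the denominator.* By (F3), $L(t)=\log\int e^{-U^t}$ is concave, so $L(1)\le2L(0)-L(-1)$. By (2) and Jensen's inequality, $L(-1)\ge L_Q+\langle b,v\rangle-c$. Applying (F1) to $\nu^0\propto e^{-U^0}$ gives
$$L(0)-L_Q=\mathrm{KL}(\nu_Q\|\nu^0)+\mathbb E_{\nu_Q}\Gamma\le\mathbb E_{\nu_Q}\big[\tfrac12\|\nabla\Gamma\|^2+\Gamma\big]\le(N+1)\,\mathbb E_{\nu_Q}\Gamma .$$
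By (1), it follows that $\mathbb E[L(1)-L_Q]\le4+\mathbb Ec$.

Combining the three steps, $\mathbb E[-\log\nu(K/2)]\le51k+5+3\,\mathbb Ec$. Finally, $\mathbb Ec\le200k+N\delta^2/2$. □

**Lemma 3 (Stability).** *Let $p$ be a strongly log-concave measure with fixed support, determined by the $2N$ samples. Suppose that replacing one sample changes its log-density by a $2\sigma$-Lipschitz function. Let $F_z\ge0$ satisfy $\|F_z\|_{L^2(p)}\le\mathbb E_pF_z+b_z$ for every $z$ and every data set. Let $z^\circ$ be one of the samples and $z$ a fresh one. Then each of $\mathbb E\,\mathbb E_pF_{z^\circ}$ and $\mathbb E\,\mathbb E_pF_z$ is at most twice the other plus $\mathbb Eb_z/N^2$.*

*Proof.* Let $p'=e^\chi p$ arise by replacing one sample. Jensen's inequality gives $\mathbb E_p\chi\le0$. With $\lambda=1/(10\sigma^2)$, (F1) gives
$$\mathbb E_p\big[e^{2\chi}\mathbf 1\{e^\chi>3/2\}\big]\le(3/2)^{2-\lambda}e^{2\lambda^2\sigma^2}\le N^{-4}.$$
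By Cauchy–Schwarz, for every $z$,
$$\mathbb E_{p'}F_z\le\tfrac32\mathbb E_pF_z+N^{-2}\|F_z\|_{L^2(p)}\le2\,\mathbb E_pF_z+b_z/N^2 .$$
The same holds with $p$ and $p'$ exchanged. Swapping $z$ and $z^\circ$ preserves the joint law of the samples, which gives the claim. □

**Lemma 4 (Contraction).** *The output of Algorithm 1 satisfies*
$$\mathbb E\,\mathbb E_qS\le\tfrac12S(\hat w)+C(s_k+k/N+\delta^2).$$

*Proof.* Up to an additive constant, $U=U^1+R+V$, where $V=\sum B_i$ and
$$R(h)=\sum_i\Big[\phi\big(\langle x_i',h\rangle+\delta_i'+B_i'(h)\big)-\phi\big(\langle x_i',h\rangle+\delta_i'\big)+\kappa\,\mathrm{Br}_i'(h,\hat w)\Big].$$
The identity $\mathrm{Br}_z(h,\hat w)+\mathrm{Br}_z(-h,\hat w)=B_z(h)+B_z(-h)+2S_z(\hat w)-2B_z(\hat w)$ and the bound $|\phi'|\le\kappa$ give
$$-\kappa\sum_iB_i'(h)\le R(h)\le\kappa\sum_i\big[2B_i'(h)+B_i'(-h)+2S_i'(\hat w)\big].\tag{3}$$

*Step 1: the training value of $S$.* Define
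$$Z(t)=\int e^{-U^1(h)-R(h)-tV(h/t)}dh,\qquad\Omega=\log\frac{\int e^{-U^1}}{Z(1/2)}.$$
The function $U^1+R$ is convex, and $tV(h/t)$ is jointly convex for $t>0$. Thus $\log Z$ is concave by (F3). The losses are differentiable almost everywhere, so dominated convergence gives
$$\mathbb E_q\Big[\sum_iS_i-V\Big]=(\log Z)'(1)\le2\log\frac{Z(1)}{Z(1/2)}.$$
By Jensen's inequality, $\log Z(1)\le\log\int e^{-U^1}-\mathbb E_q[R+V]$. Using (3) and $V\ge0$, we obtain
$$\mathbb E_q\sum_iS_i\le2\Omega+2\kappa\,\mathbb E_q\sum_iS_i'.\tag{4}$$

*Step 2: bounding $\Omega$.* Let $p$ be $\nu$ conditioned on $K/2$, and let $F_z(h)=B_z(2h)+B_z(-2h)$. Restrict the integral $Z(1/2)$ to $K/2$. Jensen's inequality and (3) give
$$\Omega\le-\log\nu(K/2)+\mathbb E_p\sum_i(F_i+F_i')+2\kappa\sum_iS_i'(\hat w).$$
Since $F_z$ is $8\sigma$-Lipschitz, Lemma 3 applies with $b_z=1$. On $K/2$ we have $\mathbb E_zF_z\le s_k$. Together with Lemma 2, this yields
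$$\mathbb E\Omega\le2\kappa NS(\hat w)+C(k+Ns_k+N\delta^2).\tag{5}$$

*Step 3: from training to test.* The function $\log(dq/d\mathcal N)$ is $(\|w_0\|+2N\sigma)$-Lipschitz. By (F1) and (F2), the same number bounds $W_2(q,\mathcal N)$. Therefore
$$\|S_z\|_{L^2(q)}\le\|B_z(2\,\cdot)\|_{L^2(q)}\le b_z\triangleq\mathbb E_\zeta B_z(2\zeta)+4\sigma(1+\|w_0\|+2N\sigma).$$
By (F2), $\mathbb EB(2\zeta)\le s_k+4\sigma\sqrt{2k}$, so $\mathbb Eb_z/N\le s_k+Ck$.

Each sample contributes a $\sigma$-Lipschitz term to $U$, so Lemma 3 applies to $q$ and $S_z$. Apply it to both sides of (4) and insert (5):
$$(1-8\kappa)N\,\mathbb E\,\mathbb E_qS\le8\kappa NS(\hat w)+C(k+Ns_k+N\delta^2).$$
The claim follows from $\kappa=1/24$. □

*Proof of Theorem 1.* In the original units, the last term of Lemma 4 is $C(s_k+\tau k/N+\delta^2/\tau)$. By the choice of $\tau$,
$$\mathbb ES(\hat w_j)\le\tfrac12\mathbb ES(\hat w_{j-1})+C\Big(s_k+\frac{GD\sqrt{k\log T}}{N_j}+\delta\sqrt{\frac k{N_j}}\Big).$$
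We have $S(w_0)\le GD$ and $(3/2)^J\ge T/C$. Unrolling the recursion gives geometric series with ratios at most $3/4$. The result follows from $f-f_\star\le S$. □

## B Proofs for Section 5

For $\lambda,a>0$, let $\psi(0)=0$ and $\psi'(y)=\lambda\max\{\min\{y,2a\},-2a\}$. Put $\Psi(w)=\sum_j\psi(w_j)$, and take $w_0=0$.

*Proof of Theorem 2.* Let $\lambda=\epsilon/D^2$ and $a=D/\sqrt k$, and index the problems by $\omega\in\{\pm1\}^k$. A sample consists of a uniform coordinate $j$ and a scalar $\xi$, with $|\xi|\le G/2$ and $\mathbb E[\xi\mid j]=\omega_j\lambda ak$. Its loss is
$$\ell_z(w)=\Psi(w)-\xi w_j .$$
This is $\lambda$-smooth, and it is $G$-Lipschitz because $2\lambda D\le G/2$. The minimiser is $w_\star=a\omega$. Each coordinate with $\omega_jw_j\le0$ contributes at least $\lambda a^2/2=\epsilon/(2k)$ to the excess risk.

Suppose that flipping any one $\omega_j$ changes the law of the data by at most $1/2$ in total variation. For uniform $\omega$, every estimator then misses each sign with probability at least $1/4$, and its excess risk is at least $\epsilon/8$. It remains to arrange this.

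First let $\epsilon\le GD\sqrt k/(4T)$. Take $\xi=\omega_jG/2$ with probability $2\epsilon\sqrt k/(GD)\le k/(2T)$, and $\xi=0$ otherwise. The exact AOV is $\epsilon/2-a|\xi|$, which reveals nothing beyond the sample. With probability at least $1/2$, no sample has coordinate $j$ and $\xi\ne0$, as required.

Otherwise $\epsilon\le r_k/8$ implies $4\epsilon\le\delta\sqrt{k/T}$. Take $|\xi|=4\epsilon\sqrt T/D\le G/2$, with a sign of mean $\omega_j\theta$, where $\theta=\frac14\sqrt{k/T}$. The constant AOV $\epsilon/2$ has error $a|\xi|\le\delta$. Flipping $\omega_j$ gives relative entropy at most $3\theta^2T/k=3/16$, and Pinsker's inequality applies.

For the interpolating family, $\delta=0$ places us in the first case. For each $j$, use the loss $2T\psi(w_j-a\omega_j)$ with probability $1/(2T)$, and use the zero loss with the remaining probability. These losses have Lipschitz constant at most $4T\lambda a\le G$, and $f(w)=\Psi(w-a\omega)$. Each coordinate is unseen with probability at least $1/2$, so the same argument applies. □

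*Proof of Corollary 1 and Table 1.* We use three estimates of $s_k$, with $H$ as in Table 1.

1. Markov's inequality gives $s_k\le2D^2\operatorname{tr}H/k$.
2. Since $\mathbb P(\|\zeta\|_\infty\le1/T)\ge(eT)^{-d}$, the choice $k=d\log(eT)$ gives $s_k\le2GD/T$.
3. Suppose $k\ge\max\{1,\log\det(I+D^2H/\epsilon)\}$, and put $Y=D^2\zeta^\top H\zeta/\epsilon$. Then $\mathbb Ee^{-Y/2}\ge e^{-k/2}$, so $\mathbb P(Y\le4k)\ge e^{-k/2}-e^{-2k}\ge e^{-k}$. Hence $s_k\le4\epsilon$.

By the first estimate, the families of Theorem 2 with $\epsilon=r_k/8$ satisfy $s_k\le r_k$. This gives the lower bound of Corollary 1. The upper bound follows from Theorem 1, or from SGD when $r_k=GD/\sqrt T$.

The upper bounds in Table 1 follow from Theorem 1 and the three estimates. In the last row, $\log\det(I+H/\epsilon)=O(\epsilon^{-1/a})$. For the lower bounds, apply Theorem 2 with the listed $k$, rounded down, and $\epsilon=\sqrt k/(8T)$.

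Without AOVs, use the second construction with $k=1$ and $\epsilon=1/(8\sqrt T)$. Its AOVs are constant and carry no information. □

*Proof of Proposition 1.* Let $a=D$ and $\lambda=G/(4D\sqrt T)$, and write $w=(y_1,y_2)$. Use the loss $\Psi$ with probability $1/2$, and each of $-\lambda Dy_1\pm Gy_2/2$ with probability $1/4$. The unique minimiser is $w_\star=(D,0)$.

Convexity and the condition on $\gamma_t$ give
$$\|w_{t+1}-w_\star\|^2\le\|w_t-w_\star\|^2-\|w_{t+1}-w_t\|^2 .$$
Thus $y_1\ge0$ throughout, and the path has length at most $D\sqrt T$.

A step on $\Psi$ does not increase $y_1$. A step on a linear loss increases $y_1$ by at most $2\lambda D/G$ times its length. Hence $y_1\le D/2$ at every iterate and at every convex combination of iterates. The excess risk there is at least $\lambda D^2/16$. □

## C Proof of Theorem 3

We compare the iterates with a moving point that absorbs their gradient noise. The first lemma shows that this point behaves like a small Gaussian perturbation.

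**Lemma 5 (Self-Balancing Noise).** *Let $x_0,x_1,\dots$ be i.i.d. with mean $m$ and norm at most $G\le\sqrt M$. Let $v_0=0$ and*
$$v_{t+1}=(I-x_tx_t^\top/M)v_t-\eta(x_t-m).$$
*Then $\mathbb Ev_t=0$. For each $t\le T$, on an extended probability space,*
$$v_t=\mathbb E\big[\eta\sqrt{5\pi M}\,\zeta+e\mid x_0,\dots,x_{t-1}\big],$$
*where $\zeta$ is standard Gaussian and $\mathbb E\|e\|^2\le4\pi\eta^2G^2T^2e^{-M/(4G^2)}$.*

*Proof.* The mean is zero by induction. Reverse time by setting $X_j=x_{t-j}$ for $1\le j\le t$. Let $\Pi_1=I$ and $\Pi_{j+1}=\Pi_j(I-X_jX_j^\top/M)$. Then $v_t=-\eta\sum_j\Pi_j(X_j-m)$, and
$$\sum_j\Pi_jX_jX_j^\top\Pi_j^\top\preceq M\sum_j\big(\Pi_j\Pi_j^\top-\Pi_{j+1}\Pi_{j+1}^\top\big)\preceq MI .$$

Generate $X_j$ by choosing between two independent copies $X_j^+,X_j^-$ according to the sign of a standard normal scalar $\zeta_j$. Given all these pairs, $W_j=\Pi_j(X_j^+-X_j^-)$ is determined by $\zeta_1,\dots,\zeta_{j-1}$. The unchosen copies and the $|\zeta_j|$ are independent of the chosen sequence. Therefore
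$$v_t=-\eta\sqrt{\pi/2}\;\mathbb E\Big[\sum_j\zeta_jW_j\,\Big|\,X_1,\dots,X_t\Big].$$
Apply Lemma 1, with $\sigma=G$ and slack $M$, to the images under $\Pi_j$ of the chosen and unchosen copies. It gives $\sum_jW_jW_j^\top\preceq2MI+8MI$ except with probability at most $2Te^{-M/(4G^2)}$.

Let $\chi_j$ be the predictable indicator of $\sum_{i\le j}W_iW_i^\top\preceq10MI$. With an independent standard Gaussian vector $\zeta'$, put
$$Y=\sum_j\chi_j\zeta_jW_j+\Big(10MI-\sum_j\chi_jW_jW_j^\top\Big)^{1/2}\zeta' .$$
Integrating out $\zeta',\zeta_t,\dots,\zeta_1$ in that order gives $\mathbb Ee^{\langle y,Y\rangle}=e^{5M\|y\|^2}$. So $\zeta=-Y/\sqrt{10M}$ is standard Gaussian.

Take $e=-\eta\sqrt{\pi/2}\sum_j(1-\chi_j)\zeta_jW_j$. Its terms are orthogonal in $L^2$ and $\|W_j\|\le2G$, which gives the stated bound. □

**Lemma 6 (Gradient Differences).** *Under the assumptions of Section 6, for fixed $w$ and $u$, the vector $r=g_z(w)-g_z(u)$ satisfies $\mathbb E\|r\|^2\le2G\sqrt{\Lambda\,\mathbb E\langle r,w-u\rangle}$.*

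*Proof.* For smooth losses, $r=H_z(w-u)$, where $H_z\succeq0$ is the Hessian averaged over the segment. Hence $\|r\|^2\le\operatorname{tr}H_z\cdot\langle r,w-u\rangle$. Cauchy–Schwarz gives $\mathbb E\|r\|\le\sqrt{\Lambda\,\mathbb E\langle r,w-u\rangle}$, and $\|r\|\le2G$.

In general, mollify the losses and pass to the limit. This is valid because $f$ is differentiable, so almost every $\ell_z$ is differentiable at $w$ and $u$. □

*Proof of Theorem 3.* Fix a small absolute constant $\theta$, and then choose $C_0$. Constants hidden in $O(\theta)$ do not depend on $\theta$.

Let $\varphi(0)=0$, and let $\varphi'(y)$ be $y/M$ clipped to $[-\eta/4,\eta/4]$. Then
$$\gamma_t=\eta+\varphi'\big(\ell_{z_t}(w_t)-\tilde\ell_{z_t}\big),\qquad M\varphi'(y)^2\le2\varphi(y)\le y^2/M .$$

*Step 1: the comparator.* We may assume that
$$\mathcal J(u)=\eta f(u)+2\,\mathbb E\varphi(\ell_z(u)-\tilde\ell_z)+2\|u-w_0\|^2/T$$
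is finite, since otherwise there is nothing to prove. It suffices to show $\eta\,\mathbb Ef(\bar w)\le\min\mathcal J+C\Xi$, where $\Xi=\Lambda\eta^3M+\eta^2G^2/T$.

The function $\mathcal J$ is coercive and differentiable. Translate so that it is minimised at $0$. Put $x_z=g_z(0)$, $m=\mathbb Ex_z$ and $\delta_z=\ell_z(0)-\tilde\ell_z$, and define $B_z,S_z$ by the formulas of Appendix A.2. Let $P=\mathbb E\varphi(\delta_z)$ and $\Upsilon=P+\|w_0\|^2/T$, so that $\min\mathcal J=\eta f(0)+2\Upsilon$. Stationarity reads
$$\eta m+2\,\mathbb E[\varphi'(\delta_z)x_z]=4w_0/T .\tag{6}$$
In particular, $\eta^2\|m\|^2\le16G^2P/M+32\|w_0\|^2/T^2\le\theta\Upsilon$.

*Step 2: the moving point.* Let $v_t$ be the walk of Lemma 5 with $x_t=x_{z_t}$. Write $\langle x_t,v_t\rangle=q_t+M\xi_t$, where $q_t$ is the inner product clipped to $[-\theta\eta M/4,\theta\eta M/4]$.

The mean $B=\mathbb EB_z$ satisfies $\mathbb EB(s\zeta)\le\Lambda s^2/2$ and $B(h)\le\Lambda\|h\|^2/2$. The sample $z_t$ is independent of $v_t$. Lemma 5, convexity and the Gaussian tail bound therefore give
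$$\mathbb EB(2v_t)\le C\Lambda\eta^2M,\qquad M\,\mathbb E\xi_t^2\le\eta^2G^2/T^2 .\tag{7}$$

*Step 3: one update.* Put $p_t=w_t-v_t$ and $\Theta_t=\mathbb E\|p_t\|^2$. Dropping the time index, define
$$y=\ell_z(w)-\tilde\ell_z-q,\qquad a=\gamma-\eta-q/M,\qquad r=g_z(w)-x .$$
Then $p_{t+1}=p_t-h$, where
$$h=(a-\xi)x+\gamma r+\eta m,\qquad\langle x,p\rangle=y-\delta_z-B_z(w)-M\xi .\tag{8}$$

For fixed $q$, $a$ is the derivative at $y$ of the convex function $s\mapsto\varphi(s+q)-\varphi(q)-s\varphi'(q)$. This derivative equals $\varphi'(s)$ up to a factor in $[1-\theta,1+\theta]$. Hence
$$a(y-\delta_z)\ge(1-\theta)\varphi(y)-(1+\theta)\varphi(\delta_z),\qquad Ma^2\le3\varphi(y).$$
Convexity of $B_z$ gives
$$\langle r,p\rangle=\tfrac12S_z(w)+\tfrac12\langle r,w-2v\rangle\ge\tfrac12\big[S_z(w)+B_z(w)-B_z(2v)\big].$$

Write $\Phi=\mathbb E\varphi(y)$, $\mathcal B=\mathbb EB_z(w)$ and $\mathcal S=\mathbb ES_z(w)$. Since $\mathbb Ev_t=0$, the excess risk is
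$$\mathcal E_t\triangleq\mathbb Ef(w_t)-f(0)=\mathcal B+\mathbb E\langle m,p\rangle .$$
Now expand (8). Use $\gamma-a\ge(1-\theta)\eta$, and bound the terms containing $\xi$ by Young's inequality and (7). This gives
$$\mathbb E\langle h,p\rangle\ge\eta\mathcal E_t+(1-O(\theta))\Phi-(1+\theta)P-\theta\eta\mathcal B+\tfrac38\eta(\mathcal S-\mathcal B)-\theta\Theta_t/T-C\Xi .$$
Similarly, Lemma 6, the bound on $\|m\|$ and $G^2/M\le\theta$ give
$$\tfrac12\mathbb E\|h\|^2\le O(\theta)(\Phi+\Upsilon)+\theta\eta\mathcal S+C\Xi .$$
Since $\mathcal S\ge\mathcal B$, these combine to
$$\tfrac12(\Theta_{t+1}-\Theta_t)\le-\eta\mathcal E_t-\tfrac12\Phi+P+O(\theta)\Upsilon+2\theta\eta\mathcal B+\theta\Theta_t/T+C\Xi .\tag{9}$$

*Step 4: removing $\mathcal B$.* Take the inner product of (6) with $p_t$, and use (8):
$$\mathbb E\big[(\eta+2\varphi'(\delta_z))B_z(w)\big]=\eta\mathcal E_t+2\,\mathbb E\big[\varphi'(\delta_z)(y-\delta_z-M\xi)\big]-\tfrac4T\mathbb E\langle w_0,p\rangle .$$
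The left side is at least $\eta\mathcal B/2$. On the right, use
$$\varphi'(\delta_z)(y-\delta_z)\le\varphi(y)-\varphi(\delta_z),\qquad2M|\varphi'(\delta_z)\xi|\le2\varphi(\delta_z)+M\xi^2 .$$
This yields
$$\tfrac12\eta\mathcal B\le\eta\mathcal E_t+2\Phi+2(\|w_0\|^2+\Theta_t)/T+\Xi .$$
Substituting into (9), for small $\theta$,
$$(1-4\theta)\eta\mathcal E_t\le\tfrac12\big[(1+1/T)\Theta_t-\Theta_{t+1}\big]+P+O(\theta)\Upsilon+C\Xi .$$

Multiply by $(1+1/T)^{-t-1}$ and sum over $t<T$. The bracket telescopes, $\Theta_0=\|w_0\|^2$, and the weights sum to at least $T/2$. By convexity of $f$,
$$(1-4\theta)\,\eta\,\big(\mathbb Ef(\bar w)-f(0)\big)\le(1+O(\theta))\Upsilon+C\Xi .$$
For small $\theta$, this gives $\eta\,\mathbb Ef(\bar w)\le\eta f(0)+2\Upsilon+C\Xi=\min\mathcal J+C\Xi$. □
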